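# THE DYNAMICAL CAPACITY OF THE HOPFIELD MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that at every temperature $1/10\le T<1$, the Glauber dynamics of the Hopfield model loses its retrieval state exactly at the load $\alpha_{\mathrm{AGS}}(T)$ predicted by Amit, Gutfreund and Sompolinsky. Below this load, a stimulus of bounded duration brings the network to a retrieval state, where it stays for a time exponential in the number of neurons. Above it, the overlap with the pattern falls to an explicit level or lower in a time independent of the number of neurons, even if the network starts at the pattern. The best long-time overlap jumps at the threshold. The proof needs no small parameter and no mixing estimate. It combines a rigidity property of the states that the dynamics can reach with a dynamical form of Zhou's bound on the slope of the response, and with Zhou's barrier for binary patterns.

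**Contents.** 1. Introduction. 2. The dynamics at bounded times. 3. A Gaussian model of the dynamics. 4. Quiet states and the TAP equation. 5. Rigidity. 6. The slope of the response and forgetting. 7. Recall. 8. The end of the retrieval branch. References.

## 1. Introduction

A Hopfield network [16] of $N$ neurons is asked to remember $M$ random patterns $\xi^1,\dots,\xi^M\in\Sigma_N:=\{-1,1\}^N$. It has the energy
$$H_N(\sigma)=-\frac1{2N}\sum_{\mu\le M}(\xi^\mu\cdot\sigma)^2,\tag{1.1}$$
and it updates one neuron at a time at temperature $T$. A pattern is remembered if the network, once shown it, keeps a large overlap with it. For $M/N\to\alpha$, Amit, Gutfreund and Sompolinsky [2, 3] predicted that this is possible up to a load $\alpha_{\mathrm{AGS}}(T)$, close to $0.138$ at low temperature, and that memory breaks down abruptly there.

Their calculation is static. So are the energy barriers of [23, 21, 13], and so is the recent theorem of Zhou [30], which characterizes the largest load $\alpha_{\mathrm c}(T)$ at which the free energy at fixed overlap has a well. As Zhou points out, simulations measure a different thing, namely what the dynamics does. In this paper we determine the threshold for the dynamics.

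A well settles this question in neither direction. A network placed at the pattern is far from equilibrium, so a shallow barrier need not stop it. Conversely, the absence of a well does not force the network to leave, because the profile at fixed overlap ignores metastable states of small weight. For both directions we must know where the dynamics goes at long times, in a model with a spin glass phase. We show that there are only two possibilities: the overlap solves the equations of [2], or it lies below an explicit level.

### 1.1. The dynamics

Let the patterns be i.i.d. uniform on $\Sigma_N$, let $M/N\to\alpha>0$ and $\beta=1/T$, and write $\mathsf m(\sigma)=\xi^1\cdot\sigma/N$. A *stimulus* is a bounded, piecewise continuous function $\theta:[0,\infty)\to\mathbb R$ that does not depend on $N$. Each neuron is resampled at rate one from its conditional law under the Gibbs measure of $H_N(\sigma)-\theta(t)\,\xi^1\cdot\sigma$. At time zero the products $\xi^1_i\sigma_i$ are i.i.d., independent of the patterns, with mean $m_0\in[0,1]$.

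For each $t$, the overlap $\mathsf m(\sigma_t)$ converges in probability to a number $m(t)$ (Proposition 3.3). A *cue* is a stimulus that vanishes after some time and satisfies $m(t)+\theta(t)\ge0$, so that the total field along the pattern is never negative. Every nonnegative stimulus of bounded duration is a cue. The standard experiment, $m_0=1$ and $\theta=0$, is included.

### 1.2. The overlap at long times

Let $Z$ be a standard Gaussian. The replica symmetric equations in a total field $b$ are
$$m=\mathbb E\tanh(\beta b+\sqrt vZ),\qquad w=\mathbb E\operatorname{sech}^2(\beta b+\sqrt vZ)<T,\qquad v=\frac{\alpha(1-w)}{(T-w)^2}.\tag{1.2}$$
We call $m>0$ an *AGS overlap* if (1.2) has a solution with $b=m$. The supremum of the loads that admit one is $\alpha_{\mathrm{AGS}}(T)$, with $\sup\emptyset=0$.

Let $\mathsf I(m):=\inf_\rho\{\mathbb E|Z+\rho|-\rho m\}$ be the Gaussian isoperimetric function. Define $w_*>0$, $q_*$ and $\bar m$ by
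$$w_*+\sqrt{\alpha w_*}=T,\qquad q_*=(1-w_*)_+,\qquad \bar m(\alpha,T)=\max\{m\in[0,q_*]:\ w_*m^2\le q_*\mathsf I(m)^2\}.\tag{1.3}$$
The level $\bar m$ is continuous and nondecreasing in $\alpha$, and $\bar m\le(1+\sqrt\alpha-T)_+$.

**Theorem 1.1** (Forgetting). *Let $\alpha,T>0$. For every $m_0$ and every cue, either $m(t)$ converges to an AGS overlap as $t\to\infty$, or*
$$\limsup_{t\to\infty}m(t)\le\bar m(\alpha,T).$$

**Theorem 1.2** (Recall). *Let $0<\alpha<\alpha'$, and suppose that at load $\alpha'$ there is an AGS overlap $m'>\bar m(\alpha',T)$. Then at load $\alpha$ there is an AGS overlap $m_*>m'$ with the following property. For every $m_0$ and $\delta>0$ there are a cue, vanishing after a time $t_1$, and $c>0$ such that $m(t)\to m_*$ and*
$$\lim_{N\to\infty}\mathbb P\big(|\mathsf m(\sigma_t)-m_*|\le\delta\ \text{ for all }t\in[t_1,e^{cN}]\big)=1.$$

### 1.3. Main theorem

The best long-time overlap and the *dynamical capacity* are
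$$\mathcal R(\alpha,T):=\sup_{m_0,\ \text{cues}}\ \limsup_{t\to\infty}m(t),\qquad \alpha_{\mathrm{dyn}}(T):=\sup\{\alpha:\mathcal R(\alpha,T)>\bar m(\alpha,T)\}.$$
For $T<1$, the load $\alpha_{\mathrm{AGS}}(T)$ itself admits an AGS overlap (Section 8). We denote the largest one by $m_{\mathrm c}(T)$.

**Theorem 1.3** (Dynamical capacity). *Let $1/10\le T<1$. Then $\alpha_{\mathrm{dyn}}(T)=\alpha_{\mathrm{AGS}}(T)$. More precisely:*

(a) *For $\alpha<\alpha_{\mathrm{AGS}}(T)$, the conclusion of Theorem 1.2 holds with $m_*>m_{\mathrm c}(T)$.*

(b) *For $\alpha>\alpha_{\mathrm{AGS}}(T)$, we have $\mathcal R(\alpha,T)\le\bar m(\alpha,T)$.*

(c) *$\bar m(\alpha_{\mathrm{AGS}}(T),T)<m_{\mathrm c}(T)$. So $\mathcal R(\cdot,T)$ jumps down at $\alpha_{\mathrm{AGS}}(T)$.*

By (c), the threshold is a discontinuity of $\mathcal R$, whose definition does not involve $\bar m$.

### 1.4. Relation to prior work

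The equilibrium free energy is computed in [1], and the equilibrium retrieval phase at small load is studied in [9, 27]. We use the results of the preprint [30] only in Section 7, where its formula at fixed overlap and its strict merging inequality give the barrier. We also owe an idea to it. Its Lemma 7.10 bounds the response of the zero-temperature Parisi minimizer by $\mathsf I(m)/(m^2+\mathsf I(m)^2)^{1/2}$. Our Proposition 6.1 proves a bound of the same form out of equilibrium, by a different argument.

Mean-field limits of spin glass dynamics go back to [6, 14], and block approximations of single-site updates appear in [12]. These describe bounded times. Recent mixing theorems require weak couplings [28] or strong fields [24]. To our knowledge, the literature contains no exact threshold for the long-time Hopfield dynamics at positive load.

Several tools are borrowed. The use of laws with small entropy production in place of mixing follows [20], and their link with the fluctuation–dissipation relation is due to [10]. Lemma 2.1 is a calculation of Bakry–Émery type [4]. Gaussian spaces indexed by trees are used in [18]. The solutions singled out in Section 5 are the analogues of Bolthausen's [8]. The device of decorrelating two copies until they reach a prescribed distance is that of Huang and Sellke [17], who show that Langevin dynamics of spherical models without field does not find stable wells.

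### 1.5. Comparison with physics

The equations (1.2) were derived from the dynamics in [25], assuming that the remote past has no influence. Physics predicts that this assumption fails only in marginally stable states [26, 11, 7]; see [19] for a recent treatment. Sections 4 and 5 prove the part of this prediction that we need.

The following approximate values are for orientation and enter no proof. One has $\alpha_{\mathrm{AGS}}(1/10)\approx0.135$, so Theorem 1.3 covers nearly the whole range of loads. At $T=1/2$ the overlap drops from about $0.86$ to at most about $0.64$. As $T\to1$ it drops from order $\sqrt{1-T}$ to $O(1-T)$.

Several questions remain open here.

- We bound the remanent overlap seen in simulations above capacity [3], but we do not decide whether it vanishes.
- Recall uses a cue. We do not show that starting at the pattern suffices all the way up to capacity.
- The proof gives $\alpha_{\mathrm{dyn}}(T)\le\alpha_{\mathrm c}(T)$ for $1/10\le T<1$, but not the reverse inequality.
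- At very low temperature the retrieval state breaks replica symmetry, and $\alpha_{\mathrm{AGS}}$ is not expected to be exact.

### 1.6. Outline of the proof

A gradient bound lets us replace the dynamics, on any bounded time interval, by a finite iteration (Section 2). Such iterations converge to computations in one fixed Gaussian space (Section 3).

At late times the entropy production is small. We probe such a state with the two-layer Gibbs sampler, which is then nearly reversible. Reversibility gives the TAP equation for the frozen magnetizations (Section 4). Every strictly stable solution of this equation in the Gaussian space has Gaussian fields, which gives (1.2) (Section 5).

A neuron responds nonnegatively to all its past fields. This forces strict stability at every overlap above $\bar m$, and Theorem 1.1 follows (Section 6).

For recall, we keep the stimulus just below the value that would hold the overlap in equilibrium. The overlap cannot stop, so it descends into the well with almost no dissipation (Section 7). Finally, Section 8 shows that the retrieval branch ends above $\bar m$.

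## 2. The dynamics at bounded times

We change signs so that $\xi^1=\mathbf 1$. Let $X$ be the $(M-1)\times N$ matrix with entries $\xi_i^\mu/\sqrt N$, $\mu\ge2$. We work on the event $\|X\|_{\mathrm{op}}\le C$, whose probability tends to one. Constants may depend on $\alpha$ and $T$. In both $\mathbb R^N$ and $\mathbb R^{M-1}$ we write $\|f\|_N=|f|/\sqrt N$. For laws on $\Sigma_N$, $\mathsf d$ is the Wasserstein distance for the Hamming metric, divided by $N$.

Let $J$ be symmetric with zero diagonal and $\|J\|_{\mathrm{op}}\le C$. Glauber dynamics with couplings $J$ and field $b(t)$ has generator
$$\mathcal Lf=\sum_i(\tau_i-\sigma_i)\,\partial_if,\qquad \tau_i(t,\sigma)=\tanh\beta\big((J\sigma)_i+b(t)\big),$$
where $\partial_if$ is half the difference between the values of $f$ at $\sigma_i=1$ and $\sigma_i=-1$. Let $P_{s,t}$ be its transition operator.

The network corresponds to the off-diagonal part of $X^TX+\mathbf 1\mathbf 1^T/N$ and the field $\theta$. We write $\nu_t$ for its law given $X$. The *$b$-dynamics* corresponds to the off-diagonal part $J^X$ of $X^TX$ and a field $b(t)$.

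**Lemma 2.1.** *Fix $J$. There is $C(t)$, independent of $N$ and of the field, such that:*

(a) *$|\nabla P_{s,t}f|^2\le C(t)\,P_{s,t}|\nabla f|^2$ for $s\le t$.*

(b) *For a product initial law, $\operatorname{Var}f(\sigma_t)\le C(t)\sup|\nabla f|^2$.*

(c) *If $\tilde\sigma$ has the same initial law as $\sigma$, and its spins are resampled at rate one with predictable means $\tilde\tau_i(s)$, then*
$$\mathsf d(\operatorname{law}\tilde\sigma_t,\operatorname{law}\sigma_t)\le C(t)\int_0^t\mathbb E\|\tilde\tau(s)-\tau(s,\tilde\sigma_s)\|_N\,\mathrm ds.$$

*Proof.* Put $f_s=P_{s,t}f$ and $g_i=\partial_if_s$. The discrete product rule gives
$$\partial_i\mathcal Lf_s=\mathcal Lg_i-g_i+\sum_j(\partial_i\tau_j)(g_j-2\sigma_i\partial_jg_i).$$
Since $\frac{\mathrm d}{\mathrm ds}f_s=-\mathcal Lf_s$, we obtain
$$\Big(\frac{\mathrm d}{\mathrm ds}+\mathcal L\Big)|g|^2=2\sum_{i,j}(1-\sigma_j\tau_j)(\partial_jg_i)^2+2|g|^2-2\sum_{i,j}g_i(\partial_i\tau_j)g_j+4\sum_{i,j}\sigma_ig_i(\partial_i\tau_j)\partial_jg_i.$$
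We have $\partial_i\tau_j=\beta J_{ij}(1-\tau_j^2)+O(J_{ij}^2)$, and the matrix $(J_{ij}^2)$ has bounded row and column sums. So the third term is at least $-C|g|^2$.

Also $|\partial_i\tau_j|\le C|J_{ij}|(1-\tau_j^2)\le 2C|J_{ij}|(1-\sigma_j\tau_j)$. By Young's inequality, the first and last terms together are at least $-C\sum_{i,j}J_{ij}^2g_i^2\ge-C|g|^2$. Gronwall's lemma gives (a).

For (b), the variance equals $\operatorname{Var}f_0(\sigma_0)+\int_0^t\mathbb E\sum_j2(1-\sigma_j\tau_j)(\partial_jf_s)^2\,\mathrm ds$. We use the Efron–Stein inequality and (a).

For (c), we have
$$\mathbb Ef(\tilde\sigma_t)-\mathbb Ef(\sigma_t)=\int_0^t\mathbb E\big[(\tilde\tau(s)-\tau(s,\tilde\sigma_s))\cdot\nabla f_s(\tilde\sigma_s)\big]\,\mathrm ds.$$
If $f$ is 1-Lipschitz for the Hamming metric, then $|\nabla f|\le\sqrt N$. We conclude by (a) and Kantorovich duality. □

For a law $\nu$ on $\Sigma_N$ with Shannon entropy $\mathrm{Ent}(\nu)$, let $\hat\tau_i=\mathbb E_\nu[\sigma_i\mid\sigma_j,\,j\ne i]$, and put
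$$\mathcal F(\nu)=\frac{\mathrm{Ent}(\nu)-\beta\,\mathbb E_\nu H_N}N-\log2,\qquad \mathrm{def}(\nu,b)^2=\mathbb E_\nu\big\|\hat\tau-\tanh\beta(J^X\sigma+b)\big\|_N^2.$$
The free energy $\mathcal F$ is bounded uniformly in $N$. With $m_N(t)=\mathbb E_{\nu_t}\mathsf m$, differentiation gives the entropy production of the network:
$$\frac{\mathrm d}{\mathrm dt}\mathcal F(\nu_t)+\beta\theta(t)\,m_N'(t)=\frac1N\sum_i\mathbb E_{\nu_t}\big[(\hat\tau_i-\tau_i)(\operatorname{atanh}\hat\tau_i-\operatorname{atanh}\tau_i)\big]\ge\mathbb E_{\nu_t}\|\hat\tau-\tau\|_N^2.\tag{2.1}$$

## 3. A Gaussian model of the dynamics

### 3.1. The model

Let $\mathcal I$ and $\mathcal J$ be the smallest pair of sets such that each consists of countably many symbols of its own, called *seeds*, and of all finitely supported multi-indices on the other. Attach an independent standard Gaussian coordinate to each element. Let $\mathcal H$ and $\mathcal K$ be the $L^2$ spaces of the coordinates in $\mathcal I$ and in $\mathcal J$, with inner products $\mathbb E[ff']$ and $\alpha\,\mathbb E[uu']$. They describe a typical neuron and a typical pattern.

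Both spaces have orthonormal bases of Hermite polynomials, indexed by multi-indices. Let $A:\mathcal K\to\mathcal H$ and $B:\mathcal H\to\mathcal K$ send each basis element to the coordinate with the same index. Then $A^*A=1$ and $B^*B=\alpha$. The variables $Au$ and $Bf$ are centered Gaussians of variances $\|u\|^2$ and $\|f\|^2$, independent of the seeds. Put
$$\mathbf X=B+A^*,\qquad W=AB/\sqrt\alpha,\qquad \Pi=AA^*.$$
Thus $W$ is an isometry of $\mathcal H$, $Wf\sim N(0,\|f\|^2)$, $\Pi$ is the projection on the range of $A$, and
$$\mathbf X^*\mathbf X=\sqrt\alpha\,(W+W^*)+\Pi+\alpha.\tag{3.1}$$

A *program* is a finite list of vectors in $\mathbb R^N$ and $\mathbb R^{M-1}$. Each is an independent standard Gaussian vector (a seed), a Lipschitz function applied coordinatewise to earlier vectors, or the image of an earlier vector under $X$ or $X^T$. The same list can be run in $\mathcal H$ and $\mathcal K$, with $\mathbf X$ and $\mathbf X^*$.

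**Theorem 3.1** (State evolution; [15, Section 3], see also [5, 29]). *The joint empirical law of the vectors of a program that lie in $\mathbb R^N$ converges in probability, in the quadratic Wasserstein distance, to the law of the corresponding elements of $\mathcal H$. The same holds for $\mathbb R^{M-1}$ and $\mathcal K$.*

This is the usual statement in operator notation. If $f$ is a function of seeds and of $Au^1,\dots,Au^k$, Gaussian integration by parts gives $A^*f=\sum_l\mathbb E[\partial_lf]\,u^l$. So $\mathbf Xf$ is the Gaussian term $Bf$ plus the Onsager term, and likewise for $\mathbf X^*u$.

We also allow steps $\operatorname{sgn}(f-U)$, where $U$ is uniform on $[-1,1]$ and is a function of an unused seed. Such a step is uniformly continuous in $f$ in mean square, and it is a mean square limit of Lipschitz steps, uniformly in $f$. The theorem therefore extends to it.

### 3.2. Monotone iterations

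Let $s^0=\operatorname{sgn}(m_0-U)$. With new seeds $g^j$ and $U^j$ at each step, let
$$\begin{gathered}u^j=Xs^j+\epsilon_j\sqrt T\,g^j,\qquad h^j=\beta\big(b_j+X^Tu^j-(1-\epsilon_j)\alpha s^j\big),\\ s^{j+1}=\operatorname{sgn}\big(p_js^j+(1-p_j)\tanh h^j-U^j\big).\end{gathered}\tag{3.2}$$
An *Euler step* of length $\delta$ has $\epsilon_j=0$ and $p_j=e^{-\delta}$. A *block step* has $\epsilon_j=1$ and $p_j=0$.

**Lemma 3.2.** *In the Gaussian model there is a strictly lower triangular matrix $G$ with nonnegative entries such that, with $r=(1-G)^{-1}$,*
$$A^*s^j=\sum_{l<j}G_{jl}u^l,\qquad u^j=\sum_{l\le j}r_{jl}\big(Bs^l+\epsilon_l\sqrt T g^l\big),\qquad \mathbf X^*u^j=Au^j+\alpha\sum_{l\le j}r_{jl}s^l.\tag{3.3}$$
*If step $l$ is a block step, then $G_{jl}=\beta\,\mathbb E[s^j(s^{l+1}-\tanh h^l)]$ for $j>l$. If all $b_j\ge0$, then all $\mathbb Es^j\ge0$.*

*Proof.* Suppose the first identity holds up to index $j$, with nonnegative coefficients. It implies the other two, with $r_{jl}\ge0$ and $r_{jj}=1$. So each field $h^k$, $k\le j$, is $\beta(b_k+Au^k)$ plus a nonnegative combination of $s^0,\dots,s^k$.

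Hence $s^{j+1}$ is a nondecreasing function of $Au^0,\dots,Au^j$, regarded as free variables. Its average over the uniform seeds is smooth. Gaussian integration by parts gives the first identity at $j+1$, with $G_{j+1,l}\ge0$ the expected derivative in $Au^l$. For a block step, the logarithmic derivative in $Au^l$ of the probability of a spin history is $\beta(s^{l+1}-\tanh h^l)$.

For the last claim, keep $r$ and the variables $Au^l$ fixed, and lower $m_0$ and all $b_l$ to zero. This lowers each $s^j$ and makes its law symmetric. □

Let $b$ be bounded and piecewise continuous. Euler steps with $b_j=b(j\delta)$ sample, at the times $j\delta$, a process whose update probabilities are frozen on each interval of length $\delta$. By Lemma 2.1(c), its distance from the $b$-dynamics at a grid time $t$ is at most
$$C(t)\Big(\sqrt\delta+\int_0^t\big|b(s)-b(\delta\lfloor s/\delta\rfloor)\big|\,\mathrm ds\Big)+o_N(1).\tag{3.4}$$

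**Proposition 3.3.** *Let $F(t,m)$ be bounded, piecewise continuous in $t$ and uniformly Lipschitz in $m$. There is a 2-Lipschitz function $m(t)$ such that the network with stimulus $\theta(t)=F(t,m(t))$ satisfies $\mathsf m(\sigma_t)\to m(t)$ in probability. The distance $\mathsf d$ between $\nu_t$ and the law of the $(m+\theta)$-dynamics tends to zero in probability. If $m+F(t,m)\ge0$ whenever $m\ge0$, then $m(t)\ge0$.*

*Proof.* By (3.4) and Theorem 3.1, the overlap of the $b$-dynamics has a deterministic limit $\mathcal M[b](t)$, which is 2-Lipschitz. It is nonnegative if $b\ge0$, by Lemma 3.2. Lemma 2.1(c) gives
$$|\mathcal M[b](t)-\mathcal M[b'](t)|\le C(t)\int_0^t|b-b'|.$$
So Picard iteration from zero solves $m=\mathcal M[m+F(\cdot,m)]$, and it preserves nonnegativity under the last hypothesis.

Now apply Lemma 2.1(c) to the network, with $\tilde\sigma$ the $(m+\theta)$-dynamics. The integrand is at most $\beta\,\mathbb E|\mathsf m(\tilde\sigma_s)-m(s)|+\beta/N$, which tends to zero. □

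## 4. Quiet states and the TAP equation

Fix a stimulus with $m(t)+\theta(t)\ge0$. We call a pair $(m,b)$ with $b\ge0$ *quiet* if there are times $t_n$ such that
$$m(t_n)\to m,\qquad \liminf_{N\to\infty}\mathbb E\,\mathrm{def}(\nu_{t_n},b)\to0.\tag{4.1}$$
In this section we fix a quiet pair and attach to it an approximate solution of the TAP equation in $\mathcal H$.

### 4.1. A nearly reversible probe

For each $n$, use (3.4) to choose an Euler scheme for the field $m(\cdot)+\theta(\cdot)$ on $[0,t_n]$ whose output $\sigma^0$ has law within distance $1/n+o_N(1)$ of $\nu_{t_n}$. From $\sigma^0$, run two independent sequences of block steps with field $b$. We label them as one path
$$\dots,\sigma^{-1},u^{-1},\sigma^0,u^0,\sigma^1,u^1,\dots,\qquad h^k=\beta(b+X^Tu^k).$$
Limits are taken first in $N$, along a subsequence realizing (4.1), and then in $n$. We pass to a subsequence in $n$ along which all the countably many inner products and laws below converge.

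For $L\in\mathbb Z$, the *reflection of index $L$* maps $\sigma^k$ to $\sigma^{L-k}$ and $u^k$ to $u^{L-1-k}$. Reflections generate the shifts.

**Lemma 4.1.** *Given $X$, every finite segment of the path can be coupled with its image under a given reflection so that their mean square distance tends to zero. Moreover,*
$$C_k:=\lim_n\langle\sigma^0,\sigma^k\rangle\quad\text{and}\quad Q_k:=\beta^2\lim_n\langle u^0,u^k\rangle$$
*are nonnegative and nonincreasing in $k\ge0$.*

*Proof.* Block steps are uniformly continuous in mean square, so we may suppose that $\sigma^0$ has law $\nu=\nu_{t_n}$. A block step is the Gibbs sampler for
$$\mu(\sigma,\mathrm du)\propto\exp\beta\Big(-\tfrac12|u|^2+u\cdot X\sigma+b\sum_i\sigma_i\Big)\mathrm du.$$

Let $\mathsf K_i$ resample $\sigma_i$ from $\mu$ given $u$. Let $\nu^i$ be obtained from $\nu$ by one update of site $i$ in the $b$-dynamics, and write $\bar\nu,\bar\nu^i$ for the corresponding laws of $(\sigma,X\sigma+\sqrt Tg)$. The density of $\bar\nu^i$ with respect to $\mu$ depends only on the spins other than $i$. So $\bar\nu^i$ is invariant under $\mathsf K_i$. Also $\sum_i\|\nu-\nu^i\|_1\le N\,\mathrm{def}(\nu,b)$.

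Let $f(\sigma,u)$ be bounded and 1-Lipschitz in $\sigma$ for the Hamming metric, and put $f_s=\exp(s\sum_i(\mathsf K_i-1))f$. Under $\mu$ the spins are independent given $u$, so $|(1-\mathsf K_i)f_s|\le e^{-s}$. Hence
$$\mathbb Ef(\sigma^0,u^0)-\mathbb Ef(\sigma^1,u^0)=\int_0^\infty\sum_i(\bar\nu-\bar\nu^i)\big((1-\mathsf K_i)f_s\big)\,\mathrm ds\le N\,\mathrm{def}(\nu,b).$$

By duality, we may replace $\sigma^0$ by a fresh sample from $\mu$ given $u^0$, and grow the left half of the path from it, at a vanishing cost. The new path is exactly invariant under the reflection of index $1$. The original one is exactly invariant under that of index $0$. These two generate all reflections, which proves the first claim.

The two halves are conditionally independent given $\sigma^0$ in the original path, and given $u^0$ in the new one. Therefore
$$C_{2k}=\lim\mathbb E\big\|\mathbb E[\sigma^k\mid X,\sigma^0]\big\|_N^2,\qquad C_{2k-1}=\lim\mathbb E\big\|\mathbb E[\sigma^k\mid X,u^0]\big\|_N^2.$$
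The Markov property and Jensen's inequality give $C_{2k}\le C_{2k-1}$. Since the laws of $\sigma^1$ and $\sigma^0$ are close, they also give $C_{2k+1}\le C_{2k}$. The same argument with $u^k$ in place of $\sigma^k$ treats $Q$. □

### 4.2. The TAP equation

We now run the path in the Gaussian model. Call a coordinate *old* if its index is built using no seeds other than those of the Euler scheme. Let $E_0$ be the conditional expectation given the old coordinates, on both spaces. It commutes with $A$, $B$ and their adjoints.

**Proposition 4.2.** *Put $w=1-C_\infty$. Then $w<T$. As $n\to\infty$ and then $L\to\infty$, the element $x=E_0\sigma^L$ satisfies $\mathbb Ex\to m$, $\|x\|^2\to1-w$, and*
$$\Big\|x-\tanh\Big(\beta b+\beta\mathbf X^*\mathbf Xx-\frac{\alpha}{T-w}\,x\Big)\Big\|\to0.\tag{4.2}$$

This is the TAP equation of the Hopfield model [22]. The idea of the proof is to hold one neuron fixed for a long time by reweighting its path, and to compute the law of its field in both directions of time.

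*Proof. Step 1: the response.* Let $\zeta^k=\beta A(u^k-E_0u^k)$ for $k\ge0$. Subtracting $E_0$ in (3.3) removes the Euler steps, so
$$h^k=E_0h^k+\zeta^k+\sum_{l=0}^kR_{kl}(\sigma^l-E_0\sigma^l),\qquad R_{kl}=\alpha\beta r_{kl}=\beta^2\langle u^k,u^l-\mathbf X\sigma^l\rangle.\tag{4.3}$$
For $k\ge0$ we have $\langle u^k,\mathbf X\sigma^0\rangle=\langle u^k,u^{-1}\rangle$. By shift invariance,
$$R_{kl}\to R_{k-l}:=Q_{k-l}-Q_{k-l+1}\ge0.$$
Put $\kappa=\sum_kR_k=Q_0-Q_\infty$, and note that $R_0=\alpha\beta>0$.

The two halves of the path are conditionally independent and identically distributed given the old coordinates. So $\langle E_0\sigma^k,E_0\sigma^l\rangle\to C_{k+l}$ for $k,l\ge0$, and $\operatorname{Var}\zeta^L\to Q_0-Q_{2L+1}$.

*Step 2: the limit process.* Take the limit in law, as $n\to\infty$, of $(\sigma^k,h^k)_{k\in\mathbb Z}$ and $(E_0\sigma^k,E_0h^k,\zeta^k,U^k)_{k\ge0}$. Write $x_k$ and $\bar h_k$ for the limits of $E_0\sigma^k$ and $E_0h^k$. The path $(\sigma^k,h^k)$ is now exactly invariant under reflections.

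The following three families depend on disjoint sets of coordinates before the limit, so they are independent:

- the left half of the path, together with $\sigma^0$ and all $(x_k,\bar h_k)$;
- the Gaussian process $\zeta$;
- the uniform variables $U^k$, $k\ge0$.

The relations (4.3) and $\sigma^{k+1}=\operatorname{sgn}(\tanh h^k-U^k)$, $k\ge0$, persist in the limit.

By Step 1, both
$$\mathbb E(x_k-x_l)^2=C_{2k}+C_{2l}-2C_{k+l}\quad\text{and}\quad \mathbb E\Big(\frac1L\sum_{k=1}^L(\sigma^k-x_k)\Big)^2=\frac1{L^2}\sum_{k,l=1}^L(C_{|k-l|}-C_{k+l})$$
tend to zero as $k,l,L\to\infty$. The same holds for $h^k$ and $\bar h_k$, because $\mathbf X$ is bounded and the seeds $g^k$ are orthogonal.

Thus $(x_k,\bar h_k)$ has an $L^2$ limit $Y=(x_\infty,\bar h)$, which is also the Cesàro limit of $(\sigma^k,h^k)$ in both directions of time. In particular $Y$ is unchanged by reflections, $\mathbb E[\sigma^0\mid Y]=x_\infty$, $\mathbb Ex_\infty=m$ and $\mathbb Ex_\infty^2=1-w$.

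*Step 3: holding the neuron fixed.* For $\varsigma=\pm1$, let $p_\varsigma(h)=(1+\varsigma\tanh h)/2$ and
$$\varpi=\mathbf 1\{\sigma^0=\dots=\sigma^L=\varsigma\}\prod_{k=0}^{L-1}p_\varsigma(h^k)^{-1}.$$
Let $\phi$ be bounded and continuous. Integrating over $U^0,\dots,U^{L-1}$ cancels the product, so
$$\mathbb E[\varpi\,\phi(h^L,Y)]=\mathbb E\Big[\mathbf 1\{\sigma^0=\varsigma\}\,\phi\Big(\bar h_L+\zeta^L+\sum_{l=0}^LR_{L-l}(\varsigma-x_l),\,Y\Big)\Big].$$
The reflection of index $L$ fixes $\varpi$ and maps $h^L$ to $h^{-1}$. Integrating in the same way and then shifting, we also get
$$\mathbb E[\varpi\,\phi(h^L,Y)]=\mathbb E[\mathbf 1\{\sigma^0=\varsigma\}\phi(h^{-1},Y)]=\mathbb E[\mathbf 1\{\sigma^1=\varsigma\}\phi(h^0,Y)].$$

Let $L\to\infty$ and put $y=\bar h-\kappa x_\infty$. Comparing the two formulas gives
$$\mathbb P(\sigma^1=\varsigma,\ h^0\in\mathrm dh\mid Y)=\frac{1+\varsigma x_\infty}2\,N(y+\kappa\varsigma,\kappa)(\mathrm dh).\tag{4.4}$$
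The left side equals $p_\varsigma(h)\,\mathbb P(h^0\in\mathrm dh\mid Y)$, so its values at $\varsigma=1$ and $\varsigma=-1$ have ratio $e^{2h}$. The two Gaussian densities have ratio $e^{2(h-y)}$. Hence $x_\infty=\tanh y$.

*Step 4: the value of $\kappa$.* By (4.4) and a reflection, $\mathbb E[\sigma^0h^0]-\mathbb E[x_\infty\bar h]=\kappa w$. On the other hand, $\mathbb E[\sigma^0h^k]=\beta bm+TQ_{k+1}$ for $k\ge0$, and this tends to $\mathbb E[x_\infty\bar h]$. So
$$\kappa w=T(Q_1-Q_\infty)=T\kappa-\alpha.$$
Thus $w<T$ and $\kappa=\alpha/(T-w)$. Since $E_0h^L=\beta b+\beta\mathbf X^*\mathbf XE_0\sigma^L$, the identity $x_\infty=\tanh y$ is (4.2). □

## 5. Rigidity

At finite $N$, the TAP equation may have many solutions. The next proposition shows that in $\mathcal H$, a solution satisfying the strict de Almeida–Thouless condition has Gaussian fields.

**Proposition 5.1.** *Let $x\in\mathcal H$ with $|x|\le1$. Put $w=1-\|x\|^2$, $w_2=\mathbb E(1-x^2)^2$ and $\gamma=\sqrt\alpha/(T-w)$. Suppose that $T-w\ge c$ and $\gamma^2w_2\le1-c$ for some $c>0$, and that the norm in (4.2) is at most $\varepsilon$. Then*
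$$\|x-\tanh(\beta b+\gamma Wx)\|\le C\sqrt\varepsilon,$$
*where $C$ depends only on $\alpha$, $T$ and $c$.*

*Proof.* We may assume that $\varepsilon>0$ is small. Let $y$ be the argument of $\tanh$ in (4.2). Define two elements of the range of $A$,
$$\eta=\beta(\sqrt\alpha\,Wx+\Pi x),\qquad e=\Pi x-w\eta=\beta(T-w)(\Pi x-\gamma w\,Wx).$$
By (3.1) and $W^*\Pi=W^*$,
$$y=\beta b+\eta+\gamma W^*e,\qquad \eta=\gamma Wx+\frac e{T-w}.\tag{5.1}$$
So it suffices to show that $\|e\|\le C\sqrt\varepsilon$.

*Step 1: two correlated copies.* Give each seed degree $1$. Give a multi-index $(a_j)$ the degree $\sum_ja_j\deg j$, and give the coordinate that it indexes one more than that. This grades $\mathcal H$ through its Hermite basis. The projection $\Pi$ preserves degrees, and $W$ raises them by $2$.

For $p\in[0,1]$, let $\omega^0,\omega^1,\omega^2$ be independent copies of the coordinates. Define two correlated copies by
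$$\omega^{(i)}_j=\sqrt{p^{\deg j}}\;\omega_j^0+\sqrt{1-p^{\deg j}}\;\omega_j^i,\qquad i=1,2.$$
Write $f^\circ=f(\omega^{(1)})-f(\omega^{(2)})$. Then
$$\tfrac12\mathbb E[f^\circ f'^\circ]=\langle f,(1-p^{\deg})f'\rangle.$$
Let $[f]$ denote the associated seminorm. The grading gives
$$[W^*f]\le[f],\qquad [Wf]^2\le[f]^2+2(1-p)\|f\|^2,\qquad (1-p)\|e\|^2\le[e]^2,\tag{5.2}$$
the last because $e$ is centered.

Put $\delta=\sqrt\varepsilon$. By continuity we can choose $p$ such that
$$[x]^2+[\eta]^2+1-p=\delta^2.\tag{5.3}$$

*Step 2: linearization.* Let $D\in[0,1]$ be the difference quotient of $\tanh$ between the two copies of $y$. Then
$$x^\circ=D\,(\eta^\circ+\gamma(W^*e)^\circ)+O_{L^2}(\delta^2).\tag{5.4}$$
Each copy of $x$ is at $L^2$ distance $[x]\le\delta$ from its conditional mean $\hat x$ given $\omega^0$. So $D$ is within $C\delta$ of $1-\hat x^2$ in $L^2$.

If $f,f'$ lie in the range of $A$, then $f^\circ,f'^\circ$ are jointly Gaussian and independent of $\omega^0$. Hence Hölder's inequality gives
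$$\big|\mathbb E[(D-w)f^\circ f'^\circ]\big|\le C\delta\,[f][f'],\qquad \tfrac12\mathbb E(Df^\circ)^2\le\varrho^2[f]^2,\tag{5.5}$$
where $\varrho^2=w_2+C\delta$. For small $\delta$ we have $\gamma\varrho\le1-c/4$.

*Step 3: conclusion.* Since $\Pi e=e$, we have $[e]^2=\frac12\mathbb E[e^\circ(x^\circ-w\eta^\circ)]$. By (5.2), (5.4) and (5.5),
$$[e]^2\le C\delta\,[e][\eta]+\gamma\varrho\,[e]^2+C\delta^2[e].$$
So $[e]\le C\delta^2$. Now (5.4) and (5.1) give
$$[x]\le\varrho[\eta]+C\delta^2,\qquad [\eta]\le\gamma[x]+C\sqrt{1-p}+C\delta^2.$$
Hence $[x]+[\eta]\le C\sqrt{1-p}+C\delta^2$, and (5.3) forces $\delta\le C\sqrt{1-p}$. The last inequality in (5.2) gives $\|e\|\le C\delta$. □

## 6. The slope of the response and forgetting

We now show that the stability condition of Proposition 5.1 holds at every overlap above $\bar m$. For $w<T$, put $\chi=\sqrt\alpha\,w/(T-w)$.

**Proposition 6.1.** *For a quiet pair $(m,b)$, with $w$ as in Proposition 4.2,*
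$$m^2\sum_{i\ge0}\chi^{2i}\le\min\{1-w,\ m^2+\mathsf I(m)^2\}.\tag{6.1}$$

*Proof.* The elements $W^i\mathbf 1$, $i\ge0$, are orthonormal, and those with $i\ge1$ are jointly Gaussian. Put $a_i(f)=\langle f,W^i\mathbf 1\rangle$.

Consider the whole iteration $(s^j)$ formed by the Euler steps and the right half of the probe. Pairing the first identity in (3.3) with $BW^i\mathbf 1$ gives
$$a_{i+1}(s^j)=\sum_{l<j}G_{jl}\big(\sqrt\alpha\,a_i(s^l)+a_{i+1}(s^l)\big).\tag{6.2}$$
By Lemma 3.2, $G_{jl}\ge0$ and $a_0(s^j)\ge0$. By induction, all $a_i(s^j)$ are nonnegative. We may therefore drop the Euler steps from (6.2) and keep an inequality.

For block steps $0\le l<k$, a reflection gives $\mathbb E[\sigma^k\tanh h^l]\to C_{k-l}$. So $G_{kl}\to\beta(C_{k-l-1}-C_{k-l})$, and these limits sum to $\beta w$ over all lags $k-l\ge1$.

Since $W^i\mathbf 1$ is old, $a_i(\sigma^k)=a_i(E_0\sigma^k)$. By Step 2 of Proposition 4.2, the limit $a_i=\lim_k\lim_na_i(\sigma^k)$ exists, and $a_0=m$. We obtain
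$$a_{i+1}\ge\beta w(\sqrt\alpha\,a_i+a_{i+1}),$$
that is, $a_{i+1}\ge\chi a_i$. Hence $a_i\ge\chi^im$.

Bessel's inequality gives $\sum_{i\ge0}a_i^2\le1-w$. Finally, if $|f|\le1$ and $Z$ is standard Gaussian, then $\mathbb E[fZ]\le\mathbb E|Z+\rho|-\rho\,\mathbb Ef$ for every $\rho$. Taking for $Z$ unit combinations of the $W^i\mathbf 1$, $i\ge1$, gives $\sum_{i\ge1}a_i^2\le\mathsf I(m)^2$. □

**Lemma 6.2.** *If $w<T$, (6.1) holds and $m>\bar m$, then $w<w_*$. Equivalently, $\alpha w<(T-w)^2$.*

*Proof.* The number $\chi$ increases with $w$ and equals $\sqrt{w_*}$ at $w_*$. Suppose $w\ge w_*$. Since $m>0$, (6.1) forces $w_*<1$ and $m^2/q_*\le\min\{q_*,m^2+\mathsf I(m)^2\}$. By (1.3), this says $m\le\bar m$. □

For a field $a+\sqrt vZ$, we write $m$, $w$ and $\psi$ for the means of $\tanh$, $\operatorname{sech}^2$ and $\tanh\cdot\operatorname{sech}^2$, and $q=1-w$. Primes denote derivatives in $a$. Then $\psi>0$ for $a>0$, and
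$$m'=w,\qquad w'=-2\psi,\qquad \partial_vm=-\psi,\qquad \partial_vw=-\psi'.\tag{6.3}$$

**Lemma 6.3.** *For $m\in(\bar m,1)$, the equations (1.2) have a unique solution $(b,v,w)$. The function $\Theta(m):=b-m$ is real analytic on $(\bar m,1)$ and tends to $+\infty$ at $1$. Lowering $\alpha$ strictly lowers $\Theta(m)$.*

*Proof.* Fix $m$, and let $a=\beta b$ be determined by $v$ through the first equation. By (6.3),
$$\frac{\mathrm da}{\mathrm dv}=\frac\psi w>0,\qquad \frac{\mathrm dq}{\mathrm dv}=\psi'+\frac{2\psi^2}w=-\frac w2(\log w)''.$$
The last expression is nonnegative, because $w$ is a convolution of log-concave functions of $a$. It is at most $w$, because $\psi'=w-3\,\mathbb E[\operatorname{sech}^2\tanh^2]$ and $\psi^2\le w\,\mathbb E[\operatorname{sech}^2\tanh^2]$. Also $w\to0$ as $v\to\infty$.

On the half-line of $v\ge0$ where $w<T$, the function $v-\alpha q/(T-w)^2$ goes from negative to positive values. So it has a zero.

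At any zero, $\mathbb E[Z\tanh(a+\sqrt vZ)]=\sqrt v\,w=\chi\sqrt q$. Hence $m^2+\chi^2q\le q$ and $\chi^2q\le\mathsf I(m)^2$, which imply (6.1). By Lemma 6.2, every zero lies in the half-line where $w<w_*$. There the function has derivative at least $1-\alpha w/(T-w)^2>0$. This gives uniqueness and analyticity.

Lowering $\alpha$ moves the zero to the left, and so lowers $a$. Finally, $a\ge\operatorname{atanh}m$. □

Thus $\Theta(m)$ is the stimulus that holds the overlap at $m$ in the replica symmetric solution.

**Proposition 6.4.** *Suppose that $m(t)+\theta(t)\ge0$ for all $t$, and that $\theta(t)=\vartheta(m(t))$ for $t\ge t_0$, with $\vartheta$ Lipschitz. Then every limit point $m>\bar m$ of $m(t)$ satisfies $m<1$ and $\Theta(m)=\vartheta(m)$.*

*Proof.* The functions $m_N$ are 2-Lipschitz and converge to $m(\cdot)$. So, in probability,
$$\int_{t_0}^t\theta\,\mathrm dm_N\to\int_{m(t_0)}^{m(t)}\vartheta,$$
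and the limit is bounded in $t$. Since $\mathcal F$ is bounded, (2.1), Proposition 3.3 and Fatou's lemma give
$$\int_{t_0}^\infty\liminf_N\mathbb E\,\mathrm{def}\big(\nu_t,m(t)+\theta(t)\big)^2\,\mathrm dt<\infty.$$
Any sequence of times tending to infinity can therefore be moved by $o(1)$ so that the integrand tends to zero along it. Hence the pair $(m,b)$ with $b=m+\vartheta(m)$ is quiet.

Take $x$ from Proposition 4.2. Since $w_2\le w$, Proposition 6.1 and Lemma 6.2 show that Proposition 5.1 applies, with a fixed $c$ and with $\varepsilon\to0$. As $\gamma Wx$ is Gaussian with variance $\gamma^2(1-w)$, the first two moments of $x$ give (1.2). In particular $m<1$, and Lemma 6.3 gives $\Theta(m)=b-m$. □

*Proof of Theorem 1.1.* The limit points of $m(t)$ form an interval. By Proposition 6.4 with $\vartheta=0$, those above $\bar m$ are zeros of $\Theta$. These zeros are isolated, by Lemma 6.3. So the interval is a single AGS overlap, or it has no point above $\bar m$. □

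## 7. Recall

### 7.1. The barrier

Let $\pi(\sigma)=2^{-N}e^{-\beta H_N(\sigma)}$. For $m\in(\bar m,1)$, with $(b,v,w)$ from Lemma 6.3, put
$$\Psi(m)=\frac{\beta m^2}2-\beta bm+\mathbb E\log\cosh(\beta b+\sqrt vZ)-\frac{vw}2+\frac\alpha2\Big[\frac{1-w}{T-w}-\log(1-\beta w)\Big].$$
The equations (1.2) say that this expression is stationary in $(b,v,w)$. Hence
$$\Psi'=-\beta\Theta,\qquad \Psi(1):=\lim_{m\to1}\Psi(m)=\frac{\beta(1+\alpha)}2-\log2.$$

We use three facts from [30] about two continuous functions $\Lambda$ and $\Lambda^{\mathrm R}$ on $[-1,1]$. They are the free energies at fixed overlap for Gaussian rows and for binary patterns.

1. Uniformly over the possible overlaps $m$, $\frac1N\log\pi(\mathsf m=m)-\Lambda^{\mathrm R}(m)\to0$ in probability [30, Theorem 3.1].
2. For $0<m<1$, $\Lambda^{\mathrm R}(m)\le\max_{[m,1]}\Lambda$. The inequality is strict if $\Lambda(m)<\max_{[m,1]}\Lambda$ [30, Theorem 1.1(c)].
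3. $\Lambda\le\Psi$ on $(\bar m,1]$. Indeed, $\Lambda(m)$ is a minimum over paths [30, (1.6)], and the constant path $1-w$ gives the value $\Psi(m)$, by [30, (2.2) and Lemma 2.2].

Under the hypothesis of Theorem 1.2, Lemma 6.3 gives $\Theta(m')<0$ at load $\alpha$. Let $m_*=\sup\{m:\Theta(m)<0\}\in(m',1)$. Then $\Theta(m_*)=0$ and $\Theta\ge0$ on $[m_*,1)$. By analyticity, we may shrink $\delta$ so that $\Theta<0$ on $[m_*-\delta,m_*)$ and $\Theta>0$ on $(m_*,m_*+\delta]$.

Thus $\Psi_*:=\Psi(m_*)$ is the maximum of $\Psi$ on $[m_*-\delta,1]$, attained only at $m_*$. By facts 2 and 3, $\Lambda^{\mathrm R}\le\Psi_*$ on $[m_*-\delta,m_*+\delta]$.

At $m=m_*\pm\delta$ there are two cases. If $\Lambda(m)=\max_{[m,1]}\Lambda$, then $\Lambda^{\mathrm R}(m)\le\Psi(m)<\Psi_*$. Otherwise the strict inequality in fact 2 applies. So there is $\eta>0$ with
$$\Lambda^{\mathrm R}(m_*\pm\delta)\le\Psi_*-5\eta.\tag{7.1}$$

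### 7.2. Proof of Theorem 1.2

*Step 1: the cue.* Fix a small $\varepsilon>0$. Apply a large constant stimulus up to a time $t_0$ with $m(t_0)\ge1-\varepsilon>m_*$. This is possible because the internal fields are bounded in $\|\cdot\|_N$. Entropy is nonnegative and $-H_N(\mathbf 1)/N\to(1+\alpha)/2$. So, with probability tending to one,
$$\mathcal F(\nu_{t_0})\ge\Psi(1)-C\sqrt\varepsilon.$$

Let $\vartheta=\min(\Theta,K)-\varepsilon/2$ on $[m_*,1]$, and $\vartheta(m)=-\varepsilon m/(2m_*)$ for $m<m_*$. This function is Lipschitz, and $m+\vartheta(m)\ge0$ for $m\ge0$. Since $\Psi(1)$ is finite, we can choose $K$ so that $\int_{m_*}^1(\Theta-\vartheta)\le\varepsilon$.

After time $t_0$, use the stimulus $\theta(t)=\vartheta(m(t))$. By Proposition 3.3, it is a deterministic function of time. As $\vartheta<\Theta$ on $[m_*,1)$, Proposition 6.4 shows that $m(t)$ has no limit point in $[m_*,1]$. So $m(t)$ reaches $m_*$ at a finite time $t_1$. We set $\theta=0$ from then on, which defines a cue.

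Integrating (2.1) from $t_0$ to $t_1$ gives
$$\mathcal F(\nu_{t_1})\ge\mathcal F(\nu_{t_0})+\beta\int_{m_*}^{m(t_0)}\vartheta-o(1)\ge\Psi_*+\Psi(1)-\Psi(m(t_0))-C\sqrt\varepsilon-o(1).$$
We fix $\varepsilon$ so small that $\mathcal F(\nu_{t_1})\ge\Psi_*-\eta/4$ with probability tending to one.

*Step 2: the lifetime.* Let $\mathcal S$ be the union of the two extreme slices with overlap in $[m_*-\delta,m_*+\delta]$, and let $\mathcal V$ be the set of configurations strictly between them. With probability tending to one,
$$\pi(\mathcal V)\le e^{N(\Psi_*+o(1))},\qquad \pi(\mathcal S)\le e^{N(\Psi_*-4\eta)},\qquad \nu_{t_1}(\mathcal V)=1-o(1).$$

Let $p(\sigma)$ be the probability that the dynamics without stimulus, started at $\sigma$, meets $\mathcal S$ within time $e^{\eta N}$. Since $\pi$ is invariant and updates occur at rate $N$,
$$\sum_\sigma\pi(\sigma)p(\sigma)\le(1+Ne^{\eta N})\,\pi(\mathcal S).$$
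So $\mathcal B=\{\sigma\in\mathcal V:p(\sigma)\ge1/N\}$ has $\pi(\mathcal B)\le e^{N(\Psi_*-2\eta)}$. The function $H_N/N$ is Lipschitz for $\|\cdot\|_N$. Hence, for some $r>0$ independent of $N$, the Hamming neighborhood $\mathcal B_r$ of radius $rN$ has $\pi(\mathcal B_r)\le e^{N(\Psi_*-\eta)}$.

Apply the Gibbs variational inequality on $\mathcal B_r$, on $\mathcal V\setminus\mathcal B_r$, and on the remaining set. This gives
$$\mathcal F(\nu_{t_1})\le\Psi_*-\eta\,\nu_{t_1}(\mathcal B_r)+o(1),$$
and so $\nu_{t_1}(\mathcal B_r)\le1/2$.

If $\mathcal B$ is nonempty, the Hamming distance to $\mathcal B$ vanishes on $\mathcal B$ and is at least $rN$ with probability at least $1/2$. By Lemma 2.1(b), its variance is at most $C(t_1)N$. Therefore $\nu_{t_1}(\mathcal B)=O(1/N)$.

It follows that, with probability tending to one, the network stays in $\mathcal V$ for a time $e^{\eta N}$ after $t_1$. In particular $|m(t)-m_*|\le\delta$ for all $t\ge t_1$. The only zero of $\Theta$ in this range is $m_*$, so $m(t)\to m_*$ by Proposition 6.4. □

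**Remark 7.1.** Letting $\varepsilon\to0$ in Step 1 shows that $\Lambda^{\mathrm R}(m_*)=\Psi_*$. By (7.1), the state reached is therefore the bottom of a well in the sense of [30], and $\alpha\le\alpha_{\mathrm c}(T)$.

## 8. The end of the retrieval branch

Fix $T<1$. By (6.3), $m$ is strictly concave in $a>0$. So the equation $m=Ta$ has a positive root exactly when $v<v_T$, where $\mathbb E\operatorname{sech}^2(\sqrt{v_T}Z)=T$. The root is unique, and $\Delta:=T-w>0$ there.

The AGS overlaps thus form one smooth curve, with load $\alpha(v)=v\Delta^2/q$. This load tends to zero at both ends of $(0,v_T)$, so its maximum $\alpha_{\mathrm{AGS}}(T)$ is attained at a critical point.

**Proposition 8.1.** *If $T\ge1/10$, then $m>\bar m(\alpha(v),T)$ at every critical point of $\alpha(v)$.*

We use the variables
$$\lambda=a/v,\qquad \rho=a/\sqrt v,\qquad u=\rho^2,$$
so that $T=\lambda m/u$. With $\varphi$ the standard Gaussian density, $y=a+\sqrt vZ$ has density $v^{-1/2}\varphi(\rho)\,e^{\lambda y-y^2/2v}$. Hence $m=\mathbb E[\tanh|y|\tanh\lambda|y|]$, and $m-q$ has the sign of $\lambda-1$.

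For $\lambda\le1$ we use the increasing functions
$$c(\lambda)=\int_{\mathbb R}e^{\lambda y}\operatorname{sech}^2y\,\mathrm dy=\frac{\pi\lambda}{\sin(\pi\lambda/2)},\qquad d(\lambda)=\lambda\frac{\mathrm d}{\mathrm d\lambda}\log\big(\lambda c(\lambda)\big)=2-\frac{\pi\lambda}2\cot\frac{\pi\lambda}2.$$

**Lemma 8.2.** *At a critical point, $\lambda\le1$ implies $u>3$, and $\lambda\le2/3$ implies $u>4$.*

*Proof.* By (6.3), along the curve $\mathrm da/\mathrm dv=-\psi/\Delta$ and $\mathrm dw/\mathrm dv=2\psi^2/\Delta-\psi'$. So $\alpha'(v)=0$ reads
$$\frac1u\cdot\frac{2a\psi}\Delta\Big(\frac{2a\psi}\Delta-\frac{a\psi'}\psi\Big)\Big(1-\frac\Delta{2q}\Big)=1.\tag{8.1}$$

At fixed $v$, $\psi(a)$ is a constant times
$$e^{-a^2/2v}\int_0^\infty\sinh(ay/v)\tanh y\,\operatorname{sech}^2y\;e^{-y^2/2v}\,\mathrm dy.$$
Thus $\psi(a)e^{a^2/2v}/a$ increases in $a$. Since $a\Delta=m-aw=\int_0^a2s\,\psi(s)\,\mathrm ds$, we get
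$$\frac{2a\psi}\Delta\ge j(u),\qquad\text{where}\quad \frac1{j(u)}=\int_0^1s^2e^{u(1-s^2)/2}\,\mathrm ds=\sum_{n\ge0}\frac{u^n}{(2n+3)!!}.$$

Next, $u+a\psi'/\psi$ is the mean of the increasing function $\lambda y\coth\lambda y$ under the weight in the integral above. Removing the factor $e^{-y^2/2v}$ raises this mean and turns the integral into $\lambda c(\lambda)/4$. So $a\psi'/\psi\le d(\lambda)-u$.

Finally, $\Delta\le q$ and $\Delta\le T\le\lambda q/u$. Hence, whenever $j+u>d(\lambda)$, the left side of (8.1) is at least
$$P(u,\lambda)=j\Big(1+\frac{j-d(\lambda)}u\Big)\max\Big\{\frac12,\ 1-\frac\lambda{2u}\Big\},\qquad j=j(u).$$
This is nonincreasing in $\lambda$. It suffices to show that $P(u,1)>1$ on $(0,3]$ and $P(u,2/3)>1$ on $[3,4]$.

We have $d(1)=2$ and $d(2/3)<1.396$, and the series gives
$$j(3/2)>2,\qquad j(2)>1.9,\qquad j(3)>1.52,\qquad j(4)>1.1695.$$
So $P(u,1)>1$ for $u\le3/2$. On $[3/2,2]$, $P(u,1)>1.9\cdot0.93\cdot\frac23>1$.

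On the two remaining intervals, $P$ decreases in $u$. Indeed, $1/j$ is log-convex, so $(\log j)'\le(\log j)'(0)=-1/5$. The last factor of $P$ has logarithmic derivative at most $1/6$ for $u\ge2$. The middle factor has derivative at most $(d-j(1+u/5))/u^2$, which is negative in both cases.

At the right endpoints, $P(3,1)>1.06$ and $P(4,2/3)>1.01$. □

*Proof of Proposition 8.1.* Suppose first that $\lambda\ge1$. Since $w$ decreases in $a$, we have $w\le\mathbb E\operatorname{sech}^2(v+\sqrt vZ)$. The right side is the least mean square error in estimating a uniform sign $S$ from $vS+\sqrt vZ$. It is smaller than the error $1/(1+v)$ of the best linear estimate. So $vw<q$, which by (1.2) means $w<w_*$. Hence $m\ge q>q_*\ge\bar m$.

Now let $\lambda<1$, and write $c=c(\lambda)$. From the density of $y$,
$$\mathbb E\operatorname{sgn}y-m\le\frac{\varphi(\rho)}{\sqrt v}\int_0^\infty(1-\tanh y)\,2\sinh(\lambda y)\,\mathrm dy=(c-2)\frac{\varphi(\rho)}\rho.$$
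Since $\mathbb E|Z+\rho|=2\varphi(\rho)+\rho\,\mathbb E\operatorname{sgn}y$, we obtain
$$m\ge\mathbb P(|Z|\le\rho)-(c-2)\frac{\varphi(\rho)}\rho,\qquad \mathsf I(m)\le c\,\varphi(\rho).\tag{8.2}$$
Also $\sqrt\alpha\le T\sqrt{v/q}\le\sqrt m/\rho$.

Suppose that $m\le\bar m$. Then $\sqrt{w_*}\le\mathsf I(m)/m$, and (1.3) gives
$$T\le\frac{c^2\varphi(\rho)^2}{m^2}+\frac{c\,\varphi(\rho)}{\rho\sqrt m}.\tag{8.3}$$
Multiplying by $u/m$, we get $\lambda\le z^2+z$ with $z=c\,\rho\,\varphi(\rho)\,m^{-3/2}$.

By Lemma 8.2, $\rho>\sqrt3$. So (8.2) gives
$$z\le\bar z(\lambda):=\frac{0.1542\,c}{\big(0.9167-0.0514\,(c-2)\big)^{3/2}}.$$
The function $\bar z^2+\bar z$ is convex in $\lambda$, because $c$ is. It is below $0.64$ at $\lambda=2/3$ and below $0.99$ at $\lambda=1$. So it is smaller than $\lambda$ on $[2/3,1]$, and we must have $\lambda<2/3$.

By Lemma 8.2 again, $\rho>2$. Now $c<2.419$, so $c\,\varphi(\rho)<0.131$, and (8.2) gives $m>0.943$. Then (8.3) gives $T<0.09$, a contradiction. □

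*Proof of Theorem 1.3.* Part (c) is Proposition 8.1. Part (a) is Theorem 1.2 with $\alpha'=\alpha_{\mathrm{AGS}}(T)$ and $m'=m_{\mathrm c}(T)$. Part (b) is Theorem 1.1, since there is no AGS overlap at such a load. As $\bar m$ is continuous and nondecreasing in $\alpha$, these three statements give the jump and the identity $\alpha_{\mathrm{dyn}}(T)=\alpha_{\mathrm{AGS}}(T)$. □
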